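\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\What}{\widehat{W}}

\title{A Short Proof of Support Recovery\\ from a Mixture of Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of sparse linear regressions or classifiers, each query is answered by one of $\ell$ unknown $k$-sparse vectors in $\R^n$, chosen at random, with a noisy inner product or a noisy sign. Gandikota, Mazumdar and Pal proved that all $\ell$ supports can be recovered from $(\ell k)^{\log_2\ell+O(1)}\log^2 n$ queries, and from fewer when the supports are $p$-identifiable for a small $p$. We give a short, self-contained proof of their theorem in both models. The queries are independent random sparse vectors, and each statistic needed for decoding is a single empirical average whose expectation factors over the coordinates. No combinatorial design, repeated query or inclusion--exclusion argument is needed. The scheme remains non-adaptive, and its query complexity $O((p+1)\ell^2(k+1)^{p+1}\log n)$ is smaller than the original one.
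\end{abstract}

\section{Introduction}

Support recovery asks for the locations of the nonzero entries of a sparse vector, given a small number of measurements. It is a basic task in compressed sensing, and also in 1-bit compressed sensing, where only the sign of each measurement is seen \cite{GNJN,ABK}.

Yin, Pedarsani, Chen and Ramchandran \cite{YPCR} studied sparse recovery with several unknown vectors, where the learner is not told which of them produced a given measurement. Later work developed this query model for mixtures of linear regressions (MLR) \cite{KMMP,MP20} and mixtures of linear classifiers (MLC) \cite{GMP20}. Gandikota, Mazumdar and Pal \cite{GMP21} showed that in both models all the supports can be recovered, however they overlap.

This paper gives a simpler proof of that result. Most of the original argument is spent on computing exactly how many supports show a given pattern on a few coordinates. We count each support with a weight that depends on its size. The weighted counts are just as useful for decoding, and one random query gives an unbiased estimate of all of them at once.

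\subsection{Formal Problem Statement and Relevant Works}

Let $n\ge2$ and $k,\ell\ge1$. The unknown is a collection $\ca V$ of vectors $\f v^1,\dots,\f v^\ell\in\R^n$, each with at most $k$ nonzero entries. To answer a query $\f x\in\R^n$, the oracle draws $\f v$ uniformly from $\ca V$ and draws a noise variable $Z$, independently of each other and of everything else. The task is to list the $\ell$ supports, with multiplicity and in any order. As in \cite{GMP21}, the parameters of the model are known, $\ca V$ is fixed, and probabilities refer to both the queries and the responses.

\paragraph{Mixtures of Sparse Linear Classifiers (MLC).}
The response is
\[
y=\sign(\langle\f x,\f v\rangle)\,(1-2Z),\qquad Z\sim\mathsf{Ber}(\eta),\quad 0\le\eta<\tfrac12,
\]
where $\sign(t)=1$ for $t\ge0$ and $\sign(t)=-1$ for $t<0$.

Support recovery in this model was first treated in \cite{GMP20} for \emph{separable} supports, meaning that each support has a coordinate belonging to no other. Polyanskii \cite{Pol} also removed this assumption for noisy sign responses. Recently, Li and Mazumdar \cite{LM} improved the separable, noiseless case. Their non-adaptive scheme is built from disjunct matrices, uses $\ell^5k^3$ queries up to logarithmic factors, and decodes in time sublinear in $n$.

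\paragraph{Mixtures of Sparse Linear Regressions (MLR).}
The response is
\[
y=\langle\f x,\f v\rangle+Z,\qquad Z\sim\ca N(0,\sigma^2),\quad\sigma>0,
\]
and every nonzero entry of every $\f v^i$ has magnitude at least $\delta>0$. Long queries would drown the noise, so one also limits the signal to noise ratio. We let $\SNR$ be the largest value of $\E\langle\f x,\f v^i\rangle^2/\sigma^2$ over all $i$ and all random queries $\f x$ used. This is at least the quantity of the same name in \cite{GMP21}. The earlier works \cite{YPCR,KMMP,MP20} recover the vectors themselves, under a lattice assumption on the entries or for $\ell=2$.

\medskip
To state bounds for the two models together, put
\[
B=\frac1{1-2\eta}\quad\text{for MLC},\qquad B=\sqrt e\quad\text{for MLR}.
\]
The main result of \cite{GMP21} (Theorem~1 and Corollary~1 there) says that $p$-identifiable supports, defined below, can be recovered with probability $1-O(1/n)$ from
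\begin{equation}\label{eq:old}
O\big(B^2\ell^3(\ell k)^{p+2}\log(\ell kn)\log n\big)
\end{equation}
queries, with $\SNR=O(\ell^2\max_i\|\f v^i\|_2^2/\delta^2)$ for MLR, and that one can always take $p\le\log_2\ell$. Their queries are \emph{non-adaptive}: none depends on an earlier response.

\subsection{Other Related Work}

Two ingredients of our proof come from \cite{GMP21}: peeling off the supports one after another, and the halving argument in Theorem~\ref{thm:log}. Both are proved in full here. Short identifying patterns appear earlier as the partial identifications of Wigderson and Yehudayoff \cite{WY}. Mazumdar and Pal \cite{MP22} carried the decoder of \cite{GMP21} over to random samples. They obtain the exact counts from moments and related statistics followed by inclusion--exclusion, with additional hypotheses on the vectors in the two linear models.

Our estimator is a variant of the low-degree Fourier algorithm \cite{LMN} for a biased product measure \cite{FJS}. Feldman and Kothari \cite{FK} used Fourier estimates to learn coverage functions approximately, and the number of supports meeting a given set is such a function. Taking a cosine to separate a signal from independent noise is the classical idea of deconvolution; Lopes \cite{Lop} used it to estimate sparsity from linear measurements. The density in Section~\ref{sec:score} is the Jackson kernel of approximation theory.

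The function in Lemma~\ref{lem:score} below is, after complementing the variables, a polynomial of degree at most $k$ with at most $\ell$ terms, all positive. Erginbas, Kang, Polito and Ramchandran \cite{EKPR} learn such polynomials from $O(\ell k\log n)$ exact evaluations. That route avoids the exponent $p$, but it is adaptive, and we wish to keep the non-adaptivity of \cite{GMP21}.

\paragraph{Organization.}
Section~\ref{sec:results} explains the idea and states the results. Section~\ref{sec:proofs} recovers the supports from estimates of the weighted counts, and Section~\ref{sec:est} supplies the estimates. Section~\ref{sec:score} contains the only step that depends on the model.

\section{Our Techniques and Results}\label{sec:results}

\subsection{Preliminaries}

\paragraph{Notations:}
Write $[n]=\{1,\dots,n\}$. We identify the support of $\f v^i$ with its indicator vector $\f u^i\in\{0,1\}^n$, and write $|\f u|$ for the number of ones in $\f u$. A \emph{pattern} is a pair $(C,\f a)$ with $C\subseteq[n]$ and $\f a\in\{0,1\}^C$; its \emph{length} is $|C|$. A vector $\f u$ \emph{matches} it if $\f u|_C=\f a$. For $j\notin C$, the pattern has two \emph{extensions to $j$}, obtained by prescribing $0$ or $1$ at $j$. There are at most $(2n+1)^s$ patterns of length at most $s$, since each can be written as $s$ symbols, every symbol being a blank or an element of $[n]\times\{0,1\}$.

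\paragraph{Concentration:}
We use Bernstein's inequality \cite[Chapter~2]{BLM}. If $\overline X$ is the average of $m$ independent copies of a random variable $X$ with $|X-\E X|\le M$ and $\operatorname{Var}X\le V$, then for $\epsilon>0$,
\begin{equation}\label{eq:bern}
\Pr\big(|\overline X-\E X|\ge\epsilon\big)\le2\exp\Big(-\frac{m\epsilon^2}{2V+2M\epsilon/3}\Big).
\end{equation}

\subsection{Our Techniques}

\begin{defn}[$p$-identifiable \cite{GMP21}]\label{def:id}
The collection $\ca V$ is $p$-identifiable if its distinct supports can be ordered so that each one matches a pattern of length at most $p$ that no later one matches.\footnote{In \cite{GMP21} this is phrased as successive deletion of columns of the support matrix. As in the proofs of Theorems~1 and~2 there, the column deleted at each step is understood to be the identifiable one.}
\end{defn}

For a parameter $0<q<1$, define the \emph{weight} of a support and the \emph{weighted count} of a pattern by
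\[
w(\f u)=(1-q)^{|\f u|},\qquad W(C,\f a)=\sum_{i\,:\,\f u^i|_C=\f a}w(\f u^i).
\]
The weight is the probability that a random set of density $q$ misses the support. Our queries are supported on such random sets. In either model, a bounded function of the response tests, in expectation, whether the set missed the support of the responding vector. The indicator of this event is a product over independent coordinates, and multiplying it by one linear factor for each $j\in C$ selects the supports that match $(C,\f a)$.

For $q=1/(k+1)$ all weights exceed $1/3$, so constant accuracy is enough to see which patterns occur. Once a support has been found, its weight is known exactly and can be subtracted without adding any error.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Suppose that $\ca V$ is $p$-identifiable. In both the MLC and the MLR model, Algorithm~\ref{alg:peel} recovers all the supports, with multiplicity, with probability at least $1-1/n$ from
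\[
m=\big\lceil 80(p+2)B^2\ell^2(k+1)^{p+1}\ln(2n+1)\big\rceil
\]
non-adaptive queries. For MLR, $\SNR=O(\max_i\|\f v^i\|_2^2/\delta^2)$.
\end{theorem}

The hypothesis always holds with a logarithmic $p$.

\begin{theorem}[\cite{GMP21}]\label{thm:log}
Every collection of $\ell$ vectors is $\lfloor\log_2\ell\rfloor$-identifiable.
\end{theorem}

\begin{proof}
Start with the distinct supports. While more than one is left, choose a coordinate on which they disagree, and keep those that take the less frequent value there, breaking ties arbitrarily. Each step keeps at least one and at most half. After at most $\lfloor\log_2\ell\rfloor$ steps, the chosen coordinates and values form a pattern matched by exactly one of the distinct supports. Put this support first, and order the others in the same way.
\end{proof}

Combining the two theorems gives the unconditional result.

\begin{coro}\label{cor:all}
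For every $\ca V$, in both models, all the supports can be recovered with probability at least $1-1/n$ from $O\big(B^2\ell^2(k+1)^{\log_2\ell+1}\log(2\ell)\log n\big)$ non-adaptive queries, with the $\SNR$ of Theorem~\ref{thm:main}.
\end{coro}

\paragraph{Discussion on the Bounds:}
By Theorem~\ref{thm:log} we may replace $p$ by $\min\{p,\lfloor\log_2\ell\rfloor\}$. Then $(k+1)^{p+1}\le2\ell k^{p+1}$ and $p+2=O(\log(\ell kn))$, so
\[
m=O\big(B^2\ell^3k^{p+1}\log(\ell kn)\log n\big).
\]
This is smaller than \eqref{eq:old} by a factor $\ell^{p+2}k$, and the $\SNR$ bound is smaller by a factor $\ell^2$. Hence the guarantees of Theorem~1 and Corollary~1 of \cite{GMP21} follow for all values of the parameters. Separable supports are $1$-identifiable, so for them $O(B^2\ell^2k^2\log n)$ queries suffice. We do not revisit the tensor decoders that \cite{GMP21} gives under other hypotheses.

\begin{remark}[Computational Complexity]
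Like Algorithm~1 of \cite{GMP21}, our decoder works on a table indexed by patterns of length at most $p+1$. Filling the table and decoding take $O((p+1)m(2n+1)^{p+1})$ arithmetic operations, which is polynomial for fixed $p$.
\end{remark}

\section{Detailed Proofs and Algorithms}\label{sec:proofs}

The decoder uses the responses only through the following lemma, which is proved in Section~\ref{sec:est}.

\begin{lemma}\label{lem:est}
Let $0<q<1$ and let $s\ge1$ be an integer. From $m=\lceil80(s+1)B^2\ell^2q^{-s}\ln(2n+1)\rceil$ non-adaptive queries, Algorithm~\ref{alg:est} computes a table $\What$ such that, with probability at least $1-1/n$,
\begin{equation}\label{eq:acc}
|\What(C,\f a)-W(C,\f a)|<\tfrac16\quad\text{for all patterns of length at most }s.
\end{equation}
For MLR, $\SNR=O(\max_i\|\f v^i\|_2^2/\delta^2)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Peel Supports}}\label{alg:peel}
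\begin{algorithmic}[1]
\REQUIRE The table $\What$ of Lemma~\ref{lem:est}, for $q=1/(k+1)$ and $s=p+1$. A pattern is \emph{live} if its current entry in the table exceeds $1/6$.
\FOR{$t=1,\dots,\ell$}
\STATE Find a live pattern $(C,\f a)$ with $|C|\le p$ that has exactly one live extension to each $j\notin C$. Report failure if there is none.
\STATE Output the vector $\f u$ that equals $\f a$ on $C$ and takes the value of the live extension at each $j\notin C$.
\STATE Subtract $w(\f u)$ from the entry of every pattern that $\f u$ matches.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:est} gives the number of queries and the $\SNR$. It remains to show that the algorithm is correct when \eqref{eq:acc} holds. We prove by induction that before each round the outputs so far form a sub-multiset of the supports, and that \eqref{eq:acc} holds for the current table when $W$ is summed only over the multiset $\ca R$ of remaining supports. This is true at the start.

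Every support has weight at least $(1+1/k)^{-k}>1/e>1/3$. Thus each weighted count is either $0$ or greater than $1/3$, and a pattern is live exactly when some member of $\ca R$ matches it. Consequently $(C,\f a)$ passes the test in line~2 exactly when it is matched by some member of $\ca R$ and all the members that match it are equal. In that case line~3 outputs their common value $\f u$.

Such a pattern exists: take the member of $\ca R$ that comes first in the order of Definition~\ref{def:id}, and the pattern that the definition provides for it. Finally, removing one copy of $\f u$ from $\ca R$ changes each weighted count by exactly the amount subtracted in line~4, so the errors do not change. This completes the induction, and after $\ell$ rounds $\ca R$ is empty.
\end{proof}

\section{Estimating $W(C,\mathbf a)$}\label{sec:est}

We need one fact about a single response. It is proved in Section~\ref{sec:score}.

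\begin{lemma}\label{lem:score}
In both models, given $\f b\in\{0,1\}^n$, one can make a single random query and compute from its response a \emph{score} $Y$ with
\[
|Y|\le B\qquad\text{and}\qquad \E[Y\mid\f b]=\frac1\ell\sum_{i=1}^\ell\prod_{j=1}^n(1-b_ju^i_j).
\]
For MLR, $\SNR=O(\max_i\|\f v^i\|_2^2/\delta^2)$, uniformly in $\f b$.
\end{lemma}

Define two linear functions by $\psi_0(b)=b/q$ and $\psi_1(b)=1-b/q$.

\begin{algorithm}[ht]
\caption{\textsc{Estimate Weighted Counts}}\label{alg:est}
\begin{algorithmic}[1]
\FOR{$m$ independent trials}
\STATE Draw $\f b\in\{0,1\}^n$ with independent $\mathsf{Ber}(q)$ entries, and obtain the score $Y$ of Lemma~\ref{lem:score}.
\STATE For each pattern of length at most $s$, record $X(C,\f a)=\ell\,Y\prod_{j\in C}\psi_{a_j}(b_j)$.
\ENDFOR
\STATE Let $\What(C,\f a)$ be the average of the $m$ recorded values of $X(C,\f a)$.
\end{algorithmic}
\end{algorithm}

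\begin{proof}[Proof of Lemma~\ref{lem:est}]
For $b\sim\mathsf{Ber}(q)$ and $u,a\in\{0,1\}$, we have
\begin{equation}\label{eq:one}
\E[1-bu]=(1-q)^u,\qquad \E[(1-bu)\psi_a(b)]=(1-q)^u\,\mathbf 1[u=a].
\end{equation}
Indeed, the second expectation is $\E\psi_a(b)=1-a$ if $u=0$, and it is $(1-q)\psi_a(0)=(1-q)a$ if $u=1$. Fix a pattern of length at most $s$ and write $X=X(C,\f a)$. By Lemma~\ref{lem:score}, the independence of the $b_j$, and \eqref{eq:one},
\begin{align*}
\E X&=\sum_{i=1}^\ell\ \prod_{j\in C}\E\big[(1-b_ju^i_j)\psi_{a_j}(b_j)\big]\prod_{j\notin C}\E\big[1-b_ju^i_j\big]\\
&=\sum_{i=1}^\ell(1-q)^{|\f u^i|}\,\mathbf 1\big[\f u^i|_C=\f a\big]=W(C,\f a).
\end{align*}

Next, $|\psi_a(b)|\le1/q$, while $\E\psi_0(b)^2=1/q$ and $\E\psi_1(b)^2=1/q-1$. Put $V=B^2\ell^2q^{-s}$. Since $|Y|\le B$ and $B\ell\ge1$, we get $|X|\le V$ and $\E X^2\le V$. Inequality \eqref{eq:bern} with $M=2V$ and $\epsilon=1/6$ gives
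\[
\Pr\Big(|\What(C,\f a)-W(C,\f a)|\ge\tfrac16\Big)\le2e^{-m/(80V)}\le2(2n+1)^{-s-1}.
\]
A union bound over at most $(2n+1)^s$ patterns shows that \eqref{eq:acc} fails with probability at most $2/(2n+1)<1/n$. No query depends on a response, and the $\SNR$ is bounded in Lemma~\ref{lem:score}.
\end{proof}

\begin{remark}[Exact Counts]
The same lemma also supplies the unweighted counts used in \cite{GMP21}, although we do not need them. For $q=1/(3\ell k)$ every weight lies in $[1-\frac1{3\ell},1]$, so $W(C,\f a)$ is within $1/3$ of the number of supports that match $(C,\f a)$. Under \eqref{eq:acc}, rounding $\What(C,\f a)$ gives this number. For $s=p+1\le\log_2\ell+1$ we have $3^s\le3\ell^2$, so the $O(sB^2\ell^2(3\ell k)^s\log n)$ queries are within \eqref{eq:old}. Thus the input of the original decoder can also be produced within its original budget.
\end{remark}

\section{Scoring a Single Response}\label{sec:score}

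\begin{proof}[Proof of Lemma~\ref{lem:score}]
Fix $\f b$, and condition on the responding vector $\f v$, whose support is $\f u$. The formula for $\E[Y\mid\f b]$ follows by averaging over $\f v$ once we show that
\begin{equation}\label{eq:goal}
\E Y=\prod_{j=1}^n(1-b_ju_j)=
\begin{cases}
1&\text{if }b_jv_j=0\text{ for all }j,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\medskip\noindent\textbf{Mixture of linear classifiers.}
Query $x_j=b_jg_j$, where the $g_j$ are independent standard Gaussians, and put
\[
Y=\frac{y}{1-2\eta}.
\]
Then $|Y|=B$, and $\E Y=\E\,\sign(\langle\f x,\f v\rangle)$ because $\E[1-2Z]=1-2\eta$. If all $b_jv_j$ vanish, the inner product is $0$ and its sign is $1$. Otherwise the inner product is a centered Gaussian of positive variance, and its sign has mean $0$. This is \eqref{eq:goal}.

\medskip\noindent\textbf{Mixture of linear regressions.}
Let $g$ have density proportional to $(\sin t/t)^4$. It has mean $0$ and finite variance. Its characteristic function $\varphi(\theta)=\E e^{\mathrm i\theta g}$ vanishes for $|\theta|\ge4$. To see this, note that $(\sin t/t)^4$ is the characteristic function of a sum of four independent uniform variables on $[-1,1]$. By Fourier inversion, $\varphi$ is a constant multiple of the density of that sum, which is continuous and supported on $[-4,4]$.

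Query $x_j=(4\sigma/\delta)\,b_jg_j$, where the $g_j$ are independent copies of $g$, and put
\[
Y=\sqrt e\,\cos(y/\sigma).
\]
Then $|Y|\le B$. Since $\E e^{\mathrm iZ/\sigma}=e^{-1/2}$, independence gives
\[
\sqrt e\;\E e^{\mathrm iy/\sigma}=\prod_{j=1}^n\varphi(4b_jv_j/\delta).
\]
The $j$-th factor is $1$ if $b_jv_j=0$. Otherwise $|b_jv_j|\ge\delta$ and the factor is $0$. Taking real parts proves \eqref{eq:goal}. Finally,
\[
\frac{\E\langle\f x,\f v\rangle^2}{\sigma^2}=\frac{16\,\E g^2}{\delta^2}\sum_{j=1}^nb_jv_j^2=O\Big(\frac{\|\f v\|_2^2}{\delta^2}\Big),
\]
which is the bound on the $\SNR$.
\end{proof}

\end{document}
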